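# Rank versus Max-Norm: Nearly Maximal Gaps in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the max-complexity and the trace-complexity of an $n\times n$ sign matrix can be when its dimensional-complexity is $d$. Both are at most $\sqrt n$. We construct explicit matrices for which both are at least $n^{1/2-3/\sqrt d}$, and the bound persists when a small hinge loss is allowed. The dimension needed to reach $n^{1/2-\epsilon}$ is therefore polynomial in $1/\epsilon$: it lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^2)$. For quadratic separators in $\mathbb R^\nu$, the extremal value is $n^{1/2-\Theta(1/\nu)}$.

## 1 Introduction

Suppose that a matrix $Y$ of binary labels is the sign pattern of a low-rank matrix, and that we fit it using the max-norm or the trace-norm as a convex substitute for the rank. How large a norm might we need? Generalization bounds for these norms call for about $nM^2$ observed entries of an $n\times n$ matrix of (normalized) norm $M$ [1]. A norm close to $\sqrt n$ thus leaves almost nothing of the benefit of low rank.

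Srebro and Shraibman [1] studied this question through three measures: the dimensional-complexity $\mathrm{dc}(Y)$, or sign-rank; the max-complexity $\mathrm{mc}(Y)$, or margin complexity; and the trace-complexity $\mathrm{tc}(Y)\le \mathrm{mc}(Y)$. Their gap theorem [1, Theorem 7] says that no polynomial in $\mathrm{dc}(Y)$ and $\log n$ bounds $\mathrm{mc}(Y)$.

Larger gaps were later found in communication complexity. With polylogarithmic dimension, Buhrman, Vereshchagin and de Wolf [2] obtained $\mathrm{mc}=2^{\Omega(\log^{1/3}n)}$, and Sherstov obtained $2^{\Omega(\sqrt{\log n})}$ [3] and then $n^{\Omega(1)}$ [4]. Hatami, Hosseini and Lovett [5] reached $n^{\Omega(1)}$ with $\mathrm{dc}=3$. Ahmed, Cheung, Hatami and Sareen [6] improved this to $\Omega(n^{1/6}/\log^{3/2}n)$, which is the strongest published bound in constant dimension that we know of.

Here we give explicit matrices with
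$$\mathrm{dc}(Y)\le d\qquad\text{and}\qquad \mathrm{mc}(Y)\ge\mathrm{tc}(Y)\ge n^{1/2-3/\sqrt d}$$
(Section 3). The exponent exceeds $1/6$ once $d>81$, and it approaches the largest possible value at a rate polynomial in $d$. A standard covering argument shows that the rate cannot be faster than polynomial, and that our construction is optimal for quadratic separators, up to the constant in the exponent (Section 4). The lower bound also applies to matrices that fit $Y$ only approximately. In dimension $d$, average hinge loss $\epsilon$ can require norm $(1/\epsilon)^{\Omega(\sqrt d)}$.

**Relation to Earlier Techniques** Our matrix is a decision list. We show that a fitting matrix of small norm must grow geometrically from one level of the list to the next. This form of argument is due to Beigel [7], whose function underlies [2]. Podolskii [8] showed that a *quadratic* threshold function can reuse its variables and so force much larger weights. In the same spirit, all levels of our list compare one shared inner product with a moving threshold. Shifted integer inner products, analyzed by Fourier methods, appear in [5, 6], and the passage from spectral norms to trace-complexity is that of [1, Lemma 2].

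Two features of the construction give the stated bound. First, the levels are the coefficients of a sum of products of polynomials, so their number does not affect the rank. Second, the levels and the shared inner product are computed from the same variables, which keeps the matrix small enough for the exponent to approach $1/2$.

## 2 Preliminaries

**Notation** We write $[q]=\{0,\dots,q-1\}$ and $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For finitely supported $f:\mathbb Z\to\mathbb R$, let $\hat f(\theta)=\sum_z f(z)\chi(-\theta z)$. The Euclidean norm of a vector is $|\cdot|$. For a real or complex matrix, $\|A\|_2$ is the spectral norm, $\|A\|_\Sigma$ is the trace-norm (the sum of the singular values), and $|A|_\infty$ is the largest modulus of an entry. None of these increases on passing to a submatrix. The entrywise product is $A\circ A'$, and $\langle X,A\rangle=\sum_{ij}X_{ij}A_{ij}$. We use the duality
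$$|\langle X,A\rangle|\le\|X\|_\Sigma\|A\|_2 .\tag{1}$$

**Complexity** The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV^{\mathsf T}$, of the largest row norm of $U$ times the largest row norm of $V$. For $n\times n$ matrices, $\|X\|_\Sigma/n\le\|X\|_{\max}$.

For $Y\in\{\pm1\}^{n\times n}$, let $\mathrm{SP}^1(Y)$ be the set of real $X$ with $X_{ij}Y_{ij}\ge1$ for all $i,j$. Then $\mathrm{dc}(Y)$, $\mathrm{mc}(Y)$ and $\mathrm{tc}(Y)$ are the minima over $\mathrm{SP}^1(Y)$ of $\operatorname{rank}X$, $\|X\|_{\max}$ and $\|X\|_\Sigma/n$, respectively. They satisfy $1\le\mathrm{tc}(Y)\le\mathrm{mc}(Y)\le\sqrt n$ [1]. Approximate fit is measured by the average hinge loss
$$\mathcal D(X;Y)=\frac1{n^2}\sum_{ij}\max(0,1-X_{ij}Y_{ij}),$$
which vanishes exactly on $\mathrm{SP}^1(Y)$.

**Oscillating Matrices** Let $G_\theta$ be the $q\times q$ matrix with entries $\chi(\theta\xi\zeta)$, for $\xi,\zeta\in[q]$.

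**Lemma 1.** *If $0<|\theta|\le\frac12$ and $\lambda=q|\theta|$, then $\|G_\theta\|_2^2\le6q\max(\lambda,1/\lambda)$.*

*Proof.* The large sieve inequality [9] states that if the reals $\alpha_i$ are pairwise at distance at least $\delta$ modulo one, then the matrix $(\chi(\alpha_i\zeta))_{i,\,\zeta\in[q]}$ has squared spectral norm at most $q+1/\delta$. It applies with $\delta=|\theta|$ to any block of at most $\lfloor1/|\theta|\rfloor$ consecutive rows of $G_\theta$. The rows can be partitioned into at most $1+2\lambda$ such blocks. Hence $\|G_\theta\|_2^2\le q(1+2\lambda)(1+1/\lambda)$, which gives the claim. □

The next lemma, proved in the Appendix, is what allows two inner products to share their variables.

**Lemma 2.** *Let $H,G$ be $q\times q$ matrices with entries of modulus one. For $x=(x_0,\dots,x_k)$ and $y=(y_0,\dots,y_k)$ in $[q]^{k+1}$, let*
$$K(x,y)=\prod_{l=1}^kH(x_l,y_l)\,G(x_l,y_{l-1}).$$
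*Then $\|K\|_2\le q\min(\|H\|_2,\|G\|_2)^k$.*

## 3 A Gap Between the Rank and the Two Norms

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $d\ge16$ and $n\ge d^{Cd^2}$, there is $Y\in\{\pm1\}^{n\times n}$ with $\mathrm{dc}(Y)\le d$ and*
$$\mathrm{mc}(Y)\ge\mathrm{tc}(Y)\ge n^{1/2-3/\sqrt d}.$$
*Moreover, $\|X\|_\Sigma/n\ge n^{1/2-3/\sqrt d}$ for every real $X$ with $\mathcal D(X;Y)\le n^{-5/\sqrt d}$. Each entry of $Y$ can be computed in time polynomial in $\log n$.*

We first define the matrix for certain sizes $N$ and bound its dimensional-complexity. We then bound the spectral norms of three kinds of test matrices, and combine these bounds by induction along the decision list.

### 3.1 The Matrix

Fix an integer $k\ge2$, let $L=16k^3$, and let $p\ge(24kL)^2$ be an integer. Set
$$q=p^L,\qquad m=p^{3k^2},\qquad \Delta=kq,\qquad M=2kLp^2,\qquad R=2kq^2 .$$
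The analysis also uses
$$g=p^{k/2},\qquad B=3M,\qquad E=3B(45mk)^k .$$
These parameters satisfy
$$3(4B^2g)^k\le m,\qquad pE\le q^{1/4},\qquad (8kL)^L\le q^{1/2},\qquad Lm\le q.\tag{2}$$
Indeed, $B\le p^{5/2}/4$, so $3(4B^2g)^k\le p^{5k+k^2/2}\le m$. Since $45k\le p$, we have $pE\le p^{3k^3+k+4}\le p^{4k^3}=q^{1/4}$. The last two inequalities follow from $8kL\le\sqrt p$.

Rows are indexed by triples $(x,s,r)$ and columns by triples $(y,s',r')$, both ranging over $[q]^{k+1}\times[M]^L\times[R]$. Coordinates are numbered from zero. The order of the matrix is
$$N=q^{k+1}M^LR=2k(2kL)^Lq^{k+5}.\tag{3}$$
Write $\xi[0],\dots,\xi[L-1]$ for the base-$p$ digits of $\xi\in[q]$, and define
$$b_j=\sum_{l=1}^k\ \sum_{a+a'=j}x_l[a]\,y_l[a']\quad(0\le j\le L),\qquad\quad b_*=\sum_{l=1}^kx_l\,y_{l-1}.$$
Then $0\le b_j\le M/2$ and $0\le b_*\le R/2$. Let
$$u_j=b_j+s_j-s_j'\quad(0\le j<L),\qquad u_L=b_L+1,\qquad v=b_*+r-r'.$$
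We regard these as integer $N\times N$ matrices. The *level* of an entry is the least $j$ with $u_j\ne0$. It exists because $u_L\ge1$. On entries of level $j$, set
$$Y=\operatorname{sign}\Big(u_j\cdot\big(jm\Delta+\tfrac12-v\big)\Big).\tag{4}$$

**Lemma 3.** *We have $\mathrm{dc}(Y)\le(k+2)^2$. Furthermore, the columns can be represented by points of $\mathbb R^{3k+4}$ so that each row is the sign of a polynomial of degree at most two.*

*Proof.* Let $P_\xi(t)=\sum_a\xi[a]t^a$. Attach to a row and to a column the following vectors in $\mathbb R^{k+2}$:
$$\alpha(t)=\Big(P_{x_1}(t),\dots,P_{x_k}(t),\ t^L+\sum_{j<L}s_jt^j,\ 1\Big),$$
$$\beta(t)=\Big(P_{y_1}(t),\dots,P_{y_k}(t),\ 1,\ -\sum_{j<L}s'_jt^j\Big).$$
For $j\le L$, the coefficient of $t^j$ in $U(t)=\alpha(t)\cdot\beta(t)$ is $u_j$. With a dot denoting the derivative in $t$, put
$$F(t)=(\tfrac12-v)U(t)+m\Delta\,t\,\dot U(t).$$
At an entry of level $j$, the lowest nonzero term of $F$ is $u_j(jm\Delta+\frac12-v)t^j$. There are finitely many entries, so $\operatorname{sign}F(t)=Y$ for a sufficiently small $t>0$.

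With $\bar x=(x_1,\dots,x_k)$ and $\bar y=(y_0,\dots,y_{k-1})$, we have
$$F=-(\alpha\cdot\beta)(\bar x\cdot\bar y)+\big((\tfrac12-r)\alpha+m\Delta t\dot\alpha\big)\cdot\beta+\alpha\cdot\big(r'\beta+m\Delta t\dot\beta\big).$$
The three terms have ranks at most $k(k+2)$, $k+2$ and $k+2$, and a positive multiple of $F$ lies in $\mathrm{SP}^1(Y)$. For a fixed row, $F$ has degree at most two in the point $(\beta,\ \bar y,\ r'\beta+m\Delta t\dot\beta)\in\mathbb R^{3k+4}$. □

### 3.2 Test Matrices of Low Spectral Norm

For $0\le j\le L$ and finitely supported $f:\mathbb Z\to\mathbb R$, define entrywise
$$W_j[f]=\frac{M^jR}{N^2}\,\mathbf 1[u_0=\dots=u_{j-1}=0]\,f(v).$$

**Lemma 4.** *For $0\le j\le L$,*
$$\|W_j[f]\|_2\le\frac1N\sup_\theta|\hat f(\theta)|\left(\frac{\|G_\theta\|_2}{q}\right)^k .$$
*For $0\le j<L$,*
$$\|\chi(u_j/p)\circ W_j[f]\|_2\le\frac{g^{-(j+1)}}N\sup_\theta|\hat f(\theta)| .$$

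*Proof.* Take $\eta=0$ for the first claim and $\eta=1/p$ for the second. Multiplying rows and columns by scalars of modulus one replaces $\chi(\eta u_j)$ by $\chi(\eta b_j)$. It is therefore enough to study
$$A=\chi(\eta b_j)\,\mathbf 1[u_0=\dots=u_{j-1}=0]\,f(v).$$
This matrix does not depend on $s_i,s_i'$ for $i\ge j$. It is thus the tensor product of a matrix $A_0$ with the all-ones matrix of order $M^{L-j}$.

Now let the remaining shifts $(s_0,\dots,s_{j-1},r)$, and their primed counterparts, range over all of $\mathbb Z^{j+1}$. The same formula defines an operator that contains $A_0$ as a submatrix and depends on the shifts only through their differences. The Fourier transform on $\mathbb Z^{j+1}$ turns this operator into multiplication by a matrix indexed by $(x,y)$. At frequency $(\omega_0,\dots,\omega_{j-1},\theta)$, that matrix is
$$\hat f(\theta)\,\chi\Big(\eta b_j+\sum_{i<j}\omega_ib_i+\theta b_*\Big)=\hat f(\theta)\prod_{l=1}^kH_\omega(x_l,y_l)\,G_\theta(x_l,y_{l-1}),$$
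where we set $\omega_j=\eta$ and
$$H_\omega(\xi,\zeta)=\chi\Big(\sum_{a+a'\le j}\omega_{a+a'}\,\xi[a]\,\zeta[a']\Big).$$
By Plancherel's theorem and Lemma 2,
$$\|A\|_2\le M^{L-j}\,q\,\sup_{\omega,\theta}|\hat f(\theta)|\min(\|H_\omega\|_2,\|G_\theta\|_2)^k.\tag{5}$$
Together with (3), this proves the first claim.

Suppose $\eta=1/p$ and $j<L$. The matrix $H_\omega$ depends only on the digits $0,\dots,j$. We claim that the matrix of order $p^{j+1}$ indexed by these digits has orthogonal rows. Given two rows $\xi\ne\tilde\xi$, let $a$ be the first digit at which they differ. Their Hermitian inner product factors over the digits of $\zeta$, and the factor belonging to $\zeta[j-a]$ is
$$\sum_{z\in[p]}\chi\big((\xi[a]-\tilde\xi[a])z/p\big)=0.$$
Consequently $\|H_\omega\|_2=p^{(j+1)/2}p^{L-j-1}=qp^{-(j+1)/2}$, whatever the values of $\omega_0,\dots,\omega_{j-1}$. The second claim now follows from (5). □

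**Localizing the Value of $v$** Let $w$ be the probability mass function of a sum of $k$ independent uniform elements of $[q]$. For $c\in\mathbb Z$, put
$$w_c(z)=w(c\Delta-z),\qquad \mu_{j,c}=W_j[w_c].$$
The function $w_c$ is supported on $(c-1)\Delta<z\le c\Delta$. For $0<|\theta|\le\frac12$ and $\lambda=q|\theta|$,
$$|\hat w_c(\theta)|=\left|\frac{\sin\pi q\theta}{q\sin\pi\theta}\right|^k\le\min(1,1/\lambda)^k.\tag{6}$$
Since $|\hat w_c|\le1$ and $\|G_\theta\|_2\le q$, Lemma 4 gives
$$\|\mu_{j,c}\|_2\le\frac1N\quad(j\le L),\qquad\quad \|\chi(u_j/p)\circ\mu_{j,c}\|_2\le\frac{g^{-(j+1)}}N\quad(j<L).\tag{7}$$
The entries of $\mu_{j,c}$ lie between $0$ and $M^LR/N^2$.

**Lemma 5.** *The entries of $\mu_{L,Lm}$ sum to at least $2^{-L-1}$.*

*Proof.* Fix $x$ and $y$. For each $i<L$, there are $M-b_i\ge M/2$ pairs $(s_i,s_i')$ with $u_i=0$. By (2), each $z$ in the support of $w_{Lm}$ satisfies $0\le z\le Lm\Delta\le R/2$. So there are $R-|z-b_*|\ge R/2$ pairs $(r,r')$ with $v=z$. The total is at least
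$$\frac{M^LR}{N^2}\,q^{2(k+1)}(M/2)^L(R/2)=2^{-L-1}.\qquad\square$$

**Comparing Neighboring Windows** Up to a very small error in spectral norm, the difference between two adjacent windows is a combination of distant windows with small coefficients.

**Lemma 6.** *There are reals $\gamma_1,\dots,\gamma_k$ with $\sum_i|\gamma_i|\le4^k/m\le1$ such that, for all $0\le j\le L$ and $c\in\mathbb Z$,*
$$\Big\|\mu_{j,c}-\mu_{j,c+1}-\sum_{i=1}^k\gamma_i\,\mu_{j,c-im}\Big\|_2\le\frac{3(45mk)^kg^{-L}}N .$$

*Proof.* Let $\ell_1,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $-1,\dots,-k$, and let $\gamma_i=\ell_i(0)-\ell_i(1/m)$. We have
$$|\ell_i(0)|=\binom ki,\qquad \ell_i(1/m)=\ell_i(0)\prod_{1\le h\le k,\ h\ne i}\Big(1+\frac1{mh}\Big).$$
Thus $\sum_i|\gamma_i|\le2^k(e^{k/m}-1)\le2^k\cdot2k/m\le4^k/m$, which is at most one by (2).

The functional
$$\Lambda\varphi=\varphi(0)-\varphi(1/m)-\sum_i\gamma_i\varphi(-i)$$
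vanishes on polynomials of degree less than $k$, and the absolute values of its coefficients sum to at most $3$. For $f=w_c-w_{c+1}-\sum_i\gamma_iw_{c-im}$, we have
$$\hat f(\theta)=\hat w_c(\theta)\,\Lambda\varphi_\theta,\qquad\text{where }\varphi_\theta(z)=\chi(-\theta m\Delta z).$$
In particular $\hat f(0)=0$.

Let $0<|\theta|\le\frac12$ and $\lambda=q|\theta|$. On $[-k,k]$, the function $\varphi_\theta$ differs from its Taylor polynomial of degree $k-1$ at zero by at most
$$(2\pi mk\lambda)^k\,k^k/k!\le(18mk\lambda)^k .$$
Also $|\varphi_\theta|=1$. Therefore $|\Lambda\varphi_\theta|\le3(18mk)^k\min(1,\lambda)^k$. By (6) and Lemma 1,
$$|\hat f(\theta)|\left(\frac{\|G_\theta\|_2}q\right)^k\le3(18mk)^k\min(\lambda,1/\lambda)^k\left(\frac{6\max(\lambda,1/\lambda)}q\right)^{k/2}\le3(45mk)^kq^{-k/2}.$$
Since $q^{k/2}=g^L$, the first part of Lemma 4 completes the proof. □

### 3.3 Growth Along the Levels

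**Lemma 7.** *For the matrix $Y$ of (4) and every real $N\times N$ matrix $X$,*
$$T:=\frac{\|X\|_\Sigma}N+g^LM^LR\,\mathcal D(X;Y)\ \ge\ \frac{g^L}{2^{L+2}E}.$$

*Proof.* Define $Z=X+Y\circ\max(0,1-X\circ Y)$, with the maximum taken entrywise. Then $Z\in\mathrm{SP}^1(Y)$, and the absolute values of the entries of $Z-X$ sum to $N^2\mathcal D(X;Y)$.

Each $u_j$ is a sum of rank-one matrices whose $|\cdot|_\infty$ norms add up to at most $M/2+2M\le B$. Entrywise multiplication by a rank-one matrix only rescales rows and columns. Hence $|u_j|_\infty\le B$, and $\|u_j\circ A\|_2\le B\|A\|_2$ for every $A$. Applying (1) to $X$ and the entrywise bound to $Z-X$, we obtain
$$|\langle Z,u_j\circ A\rangle|\le B\kappa T\qquad\text{whenever}\qquad\|A\|_2\le\frac\kappa N\ \text{ and }\ |A|_\infty\le\frac{\kappa g^LM^LR}{N^2}.\tag{8}$$
Both conditions hold for the two matrices in (7) and for the matrix in Lemma 6, with $\kappa=1$, $\kappa=g^{-(j+1)}$ and $\kappa=3(45mk)^kg^{-L}$, respectively.

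Let
$$Q_j(c)=\langle Z,u_j\circ\mu_{j,c}\rangle .$$
Only entries of level $j$ contribute to this sum. By (4), all its terms are nonnegative when $c\le jm$, and all are nonpositive when $c\ge jm+1$. In either case, summing over all entries,
$$|Q_j(c)|=\sum|Z|\,|u_j|\,\mu_{j,c}.\tag{9}$$

*Moving to the previous level.* For $1\le j\le L$, inequality (8) gives
$$\big|\langle Z,\ u_j\circ\chi(u_{j-1}/p)\circ\mu_{j-1,c}\rangle\big|\le Bg^{-j}T.$$
The entries with $u_{j-1}=0$ contribute exactly $Q_j(c)/M$ to this inner product. On the other entries $|u_j|\le B\le B|u_{j-1}|$, so by (9) their contribution has modulus at most $B|Q_{j-1}(c)|$. It follows that
$$|Q_j(c)|\le MB\big(|Q_{j-1}(c)|+g^{-j}T\big).$$
As $MB+1\le B^2$, this yields
$$|Q_j(c)|+g^{-j}T\le B^2\big(|Q_{j-1}(c)|+g^{-(j-1)}T\big).\tag{10}$$

*Crossing the threshold.* Apply (8) to the matrix of Lemma 6 with $c=jm$. Since $Q_j(jm+1)\le0$,
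$$0\le Q_j(jm)\le\sum_{i=1}^k|\gamma_i|\,\big|Q_j((j-i)m)\big|+Eg^{-L}T.\tag{11}$$

*Induction.* We claim that
$$Q_j(jm)\le2Eg^{-j}T\qquad(0\le j\le L).\tag{12}$$
For $j<k$, inequality (8) gives $Q_j(jm)\le BT$. This is enough, because $g\le m$ and so $Bg^j\le E$.

For $j\ge k$ and $1\le i\le k$, apply (10) $i$ times with $c=(j-i)m$, and then use the induction hypothesis:
$$\big|Q_j((j-i)m)\big|\le B^{2i}\big(Q_{j-i}((j-i)m)+g^{-(j-i)}T\big)\le3E(B^2g)^kg^{-j}T.$$
Substituting in (11) and using (2),
$$Q_j(jm)\le\left(\frac{3(4B^2g)^k}m+1\right)Eg^{-j}T\le2Eg^{-j}T.$$
This proves (12).

Finally, $|Z|\ge1$ and $u_L\ge1$ at every entry. Hence (9) and Lemma 5 give $Q_L(Lm)\ge2^{-L-1}$. Comparing with (12) at $j=L$ proves the lemma. □

**Proof of Theorem 1** Let $k=\lfloor\sqrt d\rfloor-2$. Then $k\ge2$, $(k+2)^2\le d$ and $k+5\ge\sqrt d$. Regard (3) as a function $N(p)$, and take the largest integer $p$ with $N(p)\le n$. At $p=(24kL)^2$ we have $\log N(p)=O(k^4\log k)$. For a suitable absolute $C$, the assumption on $n$ therefore guarantees $p\ge(24kL)^2$. Also,
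$$q^{k+5}\le N\le n<N\,(1+1/p)^{L(k+5)}\le2N.$$
In particular $n^{1/\sqrt d}\ge q$.

Extend the matrix (4) to order $n$ by repeating a row and a column. The conclusions of Lemma 3 are unaffected, so $\mathrm{dc}(Y)\le d$. Formula (4) computes any entry in time polynomial in $\log n$.

Suppose $\mathcal D(X;Y)\le n^{-5/\sqrt d}\le q^{-5}$. The restriction $X_0$ of $X$ to the original $N\times N$ block then has average hinge loss $\epsilon\le4q^{-5}$. By (2) and $64k\le p$,
$$2^{L+3}E\,M^LR\,\epsilon\le64k\,E\,(4kL)^Lq^{-1}\le1 .$$
So the loss term in Lemma 7 is at most half of the right-hand side, and
$$\frac{\|X\|_\Sigma}n\ge\frac{\|X_0\|_\Sigma}{2N}\ge\frac{q^{k/2}}{2^{L+4}E}.\tag{13}$$
On the other hand,
$$n^{1/2-3/\sqrt d}\le\sqrt{2N}\,q^{-3}=2\sqrt k\,(2kL)^{L/2}q^{(k-1)/2}.\tag{14}$$
The right-hand side of (14), divided by that of (13), equals $32\sqrt k\,E\,(8kL)^{L/2}q^{-1/2}$. This is at most one, by (2) and $32\sqrt k\le p$. Thus $\|X\|_\Sigma/n\ge n^{1/2-3/\sqrt d}$. Taking $X\in\mathrm{SP}^1(Y)$ gives the bound on $\mathrm{tc}(Y)$. □

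Setting $\epsilon=n^{-5/\sqrt d}$ expresses the result in terms of the accuracy of the fit.

**Corollary 1.** *For every $d\ge16$, there are arbitrarily small $\epsilon>0$ and sign matrices $Y$ of order $n=\epsilon^{-\sqrt d/5}$ with $\mathrm{dc}(Y)\le d$, such that $\mathcal D(X;Y)\le\epsilon$ implies*
$$\|X\|_{\max}\ge\|X\|_\Sigma/n\ge(1/\epsilon)^{(\sqrt d-6)/10}.$$
*In particular, there are no function $f$ and constant $c$ for which max-norm $f(\mathrm{dc}(Y))\,(\epsilon^{-1}\log n)^c$ always suffices for hinge loss $\epsilon$.*

## 4 How Large Can the Gap Be?

Theorem 1 should be compared with the following consequence of Haussler's packing bound. The argument is standard, and we include it because its constant is independent of $d$. For fixed $d$, geometric discrepancy theory gives a slightly better exponent for halfspaces; see [6] for the planar case.

**Theorem 2.** *If the rows, or the columns, of $Y\in\{\pm1\}^{n\times n}$ form a class of VC-dimension at most $d$, where $d\ge1$, then $\mathrm{mc}(Y)\le10\,n^{1/2-1/(2d+2)}$. This holds in particular when $\mathrm{dc}(Y)\le d$.*

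*Proof.* By transposition it suffices to treat rows. Haussler [10] shows that, for $0<\delta\le1$, a set of rows at pairwise Hamming distance at least $\delta n$ has at most $e(d+1)(2e/\delta)^d$ members. Let
$$J=\big(e(d+1)n^d\big)^{1/(d+1)}\le e\,n^{d/(d+1)},$$
and choose a maximal set of rows at pairwise distance at least $2eJ$. It has at most $J$ members. This follows from Haussler's bound if $2eJ\le n$, and otherwise the set is a single row.

Replace each row of $Y$ by a nearest chosen row, obtaining a matrix $A$. Since $A$ has at most $J$ distinct rows, $\|A\|_{\max}\le\sqrt J$. Every row of $Y-A$ has norm at most $2\sqrt{2eJ}$, which also bounds $\|Y-A\|_{\max}$. Hence
$$\|Y\|_{\max}\le(1+2\sqrt{2e})\sqrt J\le10\,n^{d/(2d+2)}.$$
For the last assertion, homogeneous halfspaces in $\mathbb R^d$ have VC-dimension $d$. □

**Corollary 2.** *For $0<\epsilon<\frac12$, let $d(\epsilon)$ be the least $d$ such that, for all large $n$, some $n\times n$ sign matrix has $\mathrm{dc}\le d$ and $\mathrm{mc}\ge n^{1/2-\epsilon}$. Then*
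$$\frac1{2\epsilon}-1\le d(\epsilon)\le\left\lceil\frac9{\epsilon^2}\right\rceil .$$
*The same holds with $\mathrm{tc}$ in place of $\mathrm{mc}$.*

**Quadratic Separators** When the classifiers are quadratic, the two bounds depend on the dimension in the same way.

**Corollary 3.** *Fix $\nu\ge10$. Consider the $n\times n$ sign matrices $Y_{ij}=\operatorname{sign}P_i(z_j)$, where $z_j\in\mathbb R^\nu$, $\deg P_i\le2$ and $P_i(z_j)\neq0$. For all large $n$, the largest max-complexity of such a matrix lies between*
$$n^{1/2-9/\nu}\qquad\text{and}\qquad10\,n^{1/2-1/(16\nu)}.$$
*The same holds for the trace-complexity.*

*Proof.* For the lower bound, take $k=\lfloor(\nu-4)/3\rfloor$ and apply Theorem 1 with $d=(k+2)^2\ge\nu^2/9$. By Lemma 3, the resulting matrix has the required form.

For the upper bound, Warren's theorem [11] says that $h\ge\nu$ polynomials of degree at most two on $\mathbb R^\nu$ realize at most $(8eh/\nu)^\nu$ patterns of nonzero signs. For $h=8\nu$ this is less than $2^h$. The columns therefore have VC-dimension at most $8\nu-1$, and Theorem 2 applies. □

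## 5 Discussion

Low max-complexity implies low dimensional-complexity, up to a logarithmic factor [1, Corollary 4]. In the other direction, dimension $O(1/\epsilon^2)$ already allows both norms to come within a factor $n^\epsilon$ of their value on a Hadamard matrix. Since Theorem 1 is uniform in $d$, any dimension tending to infinity, however slowly, allows $\mathrm{tc}(Y)=n^{1/2-o(1)}$.

The result has a direct reading in communication complexity. Unbounded-error complexity equals $\log_2\mathrm{dc}$ up to an additive constant [12], and communication discrepancy equals $1/\mathrm{mc}$ up to a constant factor [13]. We therefore obtain explicit problems on $b$-bit inputs that can be solved with $2\log_2(1/\epsilon)+O(1)$ bits of unbounded-error communication and have discrepancy $O(2^{-(1/2-\epsilon)b})$. Every problem on $b$-bit inputs has discrepancy $\Omega(2^{-b/2})$.

**Open Issues** We have not closed the quadratic gap in Corollary 2. The square in our construction comes from a single term of Lemma 3, the product of two inner products of length about $k$. Nor does Theorem 1 improve on [6] in very small dimensions.

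Srebro and Shraibman also asked whether altering a few entries of a matrix of low dimensional-complexity always produces one of low max-complexity. Corollary 1 gives a negative answer, with polynomial bounds in mind, when errors are charged by the hinge loss, and hence also when they are charged by $|X_{ij}-Y_{ij}|$. It does not settle the question when only the number of altered signs is counted, since the fitting matrix may then be very large on the altered entries.

## A Two Kernels on Shared Variables

We prove Lemma 2 by computing $Kf$ one coordinate at a time, in two different orders. Let $f:[q]^{k+1}\to\mathbb C$.

Set $f_{k+1}=f$, and for $l=k,k-1,\dots,1$ define
$$f_l(y_0,\dots,y_{l-1},x_l,\dots,x_k)=G(x_l,y_{l-1})\sum_{y_l}H(x_l,y_l)\,f_{l+1}(y_0,\dots,y_l,x_{l+1},\dots,x_k).$$
Each step applies $H$ to one coordinate and then multiplies by numbers of modulus one, so $|f_l|\le\|H\|_2|f_{l+1}|$. At the end,
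$$(Kf)(x)=\sum_{y_0}f_1(y_0,x_1,\dots,x_k).$$
This last step applies the all-ones matrix, of norm $q$, taking the coordinate $y_0$ to $x_0$. Hence $\|K\|_2\le q\|H\|_2^k$.

For the other order, set $f^0=f$, and for $l=1,\dots,k$ define
$$f^l(x_1,\dots,x_l,y_l,\dots,y_k)=H(x_l,y_l)\sum_{y_{l-1}}G(x_l,y_{l-1})\,f^{l-1}(x_1,\dots,x_{l-1},y_{l-1},\dots,y_k).$$
Now $|f^l|\le\|G\|_2|f^{l-1}|$, and $(Kf)(x)=\sum_{y_k}f^k(x_1,\dots,x_k,y_k)$. The last step again has norm $q$, so $\|K\|_2\le q\|G\|_2^k$. □
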